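# Sign Frustration of the Leading Singular Vectors of Nested Gaussian Submatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take an $M\times N$ matrix of independent standard real Gaussians, with $M$ proportional to $N$, and all its top left submatrices that contain a given macroscopic corner. For fixed $k$, we ask whether their $k$-th singular vectors can be signed so that adding one row or one column always gives a positive overlap. With probability tending to one, they cannot. Adding the rows first or the columns first leads to opposite signs with probability tending to $1/2$. The number of elementary obstructions is asymptotically a deterministic multiple of $N^{4/3}$, proportional for $k=1$ to the mean of the GOE Tracy–Widom law. The expected minimal number of negative overlaps is of order $N^{4/3}\log N$, and an explicit dyadic rule attains this order. The Tracy–Widom mean enters through an exact level repulsion identity, which shows that the density of the first gap at the GOE soft edge has slope $-\mathbb E[\mathrm{TW}_1]/3$ at the origin.

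## 1 Introduction

Let $(x_{ab})_{a,b\ge1}$ be independent standard real Gaussian variables. For $p=(m,n)$, write $X^p$ for the top left $m\times n$ block and $\sigma_1^p>\sigma_2^p>\dots$ for its singular values. Its left and right singular vectors $u_j^p,v_j^p$ are padded with zeros. Fix $k\ge1$ and $\alpha,\beta\in(0,1)$, and let $N\to\infty$ with $N/M\to q\in(0,\infty)$. The submatrices lying between a macroscopic corner and the full matrix are indexed by the grid

$$\mathcal D=\{m_0,\dots,M\}\times\{n_0,\dots,N\},\qquad m_0=\lceil\beta M\rceil,\quad n_0=\lceil\alpha N\rceil .$$

Each pair $(u^p,v^p):=(u_k^p,v_k^p)$ is defined up to a common sign. If $X^{p'}$ is obtained from $X^p$ by adding rows, computing $\langle u^p,X^{p'}v^{p'}\rangle$ in two ways gives

$$\sigma_k^{p'}\,\langle u^p,u^{p'}\rangle=\sigma_k^p\,\langle v^p,v^{p'}\rangle .\tag{1.1}$$

For added columns, $u$ and $v$ are exchanged. The left and right overlaps along an edge of $\mathcal D$ therefore have the same sign. They are almost surely non-zero, since for an added row $x$ we have $((\sigma_k^{p'})^2-(\sigma_k^p)^2)\langle v^p,v^{p'}\rangle=\langle x,v^p\rangle\langle x,v^{p'}\rangle$. We use the following terms.

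- Given a sign at each site, a *flip* is an edge with negative overlap. We denote by $\mathcal F_N$ the minimal number of flips over all choices of signs.
- The *holonomy* of a closed path is the sign of the product of the overlaps along it. It does not depend on the chosen signs, and a path of holonomy $-1$ always contains a flip.
- A *defect* at $p$ occurs when the unit square with corners $p$ and $p+(1,1)$ has holonomy $-1$. We denote by $\mathcal N_N$ the number of defects in $\mathcal D$.

Attal and Allez [1] compare the two extreme sites of $\mathcal D$. They compute the limiting means, in the bulk, of the squared overlaps and of the product of the left and right overlaps. None of these quantities depends on the signs. Signs do matter in incremental Principal Component Analysis (PCA), one of the applications they propose. The usual remedies are to align each new component with a previous one [10] or to impose a fixed orientation [8]. Along a single chain of submatrices, alignment removes every flip. But both samples and features vary in the setting of [1], so there are many chains. Does the resulting sign depend on the chain? If so, how many flips are unavoidable?

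The underlying mechanism is classical. A real eigenvector changes sign when its parameters circle a degeneracy [13, 4], and so does a singular vector [9]. Products of overlaps around plaquettes are used in [11], and our defects are frustrated plaquettes in the sense of [20]. Wilkinson and Austin [21] computed the bulk density of degeneracies in smooth random families, and our calculation of the defect density uses their two-level picture. For linear GOE families, Breiding, Kozhasov and Lerario [7] found the mean total number of degeneracies. They left the mean number for the extreme eigenvalue as an integral whose growth they did not determine.

Our family is discrete and behaves like a sum of two random walks. The closest result for nested matrices is due to Bao, Cipolloni, Erdős, Henheik and Kolupaiev [2]. They show that the top eigenvector of a Wigner matrix decorrelates once about $N^{2/3}$ rows and columns are removed. Their bounds lose a small power of $N$, which would hide the logarithm found here, so we prove a Gaussian rectangular counterpart of their alignment estimate with no such loss. We also need the small-gap amplitude at the soft edge. Perret and Schehr [15] obtained it for the GUE and left the GOE value open. To our knowledge, the sign problem for nested submatrices has not been studied before.

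Section 2 states four estimates on gaps and singular vectors, whose proofs are in the appendices. Section 3 uses them to answer the two questions. Let $a_1>a_2>\dots$ be the points of the GOE soft edge process, so that $a_1$ has the Tracy–Widom law and $\mathbb E[-a_1]\approx1.2065$. For fixed $k$ and uniformly in $(m,n)\in\mathcal D$, we prove

$$\mathbb P\big(\text{defect at }(m,n)\big)\sim\frac{4\,\mathbb E[-a_k]}{3\pi^2}\,\frac1{(mn)^{1/6}(\sqrt m+\sqrt n)^{2/3}},$$

$$\mathbb P\big(\text{the boundary of }\mathcal D\text{ has holonomy }-1\big)\longrightarrow\frac12,$$

$$c\,N^{4/3}\log N\le\mathbb E\,\mathcal F_N\le C\,N^{4/3}\log N .$$

Moreover, $\mathcal N_N$ obeys a law of large numbers, and the lower bound on $\mathcal F_N$ holds with probability tending to one. These results concern the Marchenko–Pastur case of [1]. We do not treat a non-zero mean matrix or bulk indices, and we do not match the constants $c$ and $C$.

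## 2 Gaps and Singular Vector Dynamics

Constants may depend on $k,q,\alpha,\beta$ and on parameters declared fixed. All estimates are for large $N$ and are uniform in $p\in\mathcal D$. They only use $m\asymp n\asymp N$, so they also apply to the transposed array. We often omit $p$, and we set

$$r=\min(m,n),\qquad\sigma_\pm=\sqrt m\pm\sqrt n,\qquad s=\tfrac12\big(m^{-1/2}+n^{-1/2}\big)^{1/3}\asymp N^{-1/6},$$

$$\lambda_j=\sigma_j^2,\qquad g_j=\sigma_j-\sigma_{j+1},\qquad D_{ij}=(\sigma_i-\sigma_j)/s,\qquad\delta=1/100 .$$

We use two known results on random matrices.

**(E) Edge limit** [19, 18]. Along any sequence $p\in\mathcal D$, any fixed finite set of the variables $(\sigma_j-\sigma_+)/s$ converges jointly in law to the corresponding $a_j$. The $a_j$ are almost surely distinct.

**(L) Local law** [5, Theorem 2.4 and Remark 2.6]. With probability $1-O(N^{-1})$, simultaneously for all $w$ with $|w-\sigma_+^2|\le\sigma_+^2/2$ and $\operatorname{Im}w\ge N^\delta$,

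$$\operatorname{tr}(w-X^TX)^{-1}=\frac{w-m+n-\sqrt{(w-\sigma_+^2)(w-\sigma_-^2)}}{2w}+O\Big(\frac{N^\delta}{\operatorname{Im}w}\Big).$$

Defects come from very small gaps. Appendix A describes these exactly.

**Proposition 1.** *For $1\le j<r$, the variable $g_j/s$ has density $t\,\varphi_j(t)$ on $[0,\infty)$, with $\varphi_j$ continuous and non-increasing. With $\varphi_0=0$,*

$$3\big(\varphi_{j-1}(0)+\varphi_j(0)\big)=s^2\,\mathbb E\Big[2(m+n-1)-\lambda_j-\frac{(m-n)^2-1}{\lambda_j}\Big].\tag{2.1}$$

*Now fix $j$. The density of $a_j-a_{j+1}$ has a slope $\gamma_j\in(0,\infty)$ at the origin, and $\varphi_j(t_N)\to\gamma_j$ whenever $0\le t_N\to0$. With $\gamma_0=0$,*

$$\gamma_{j-1}+\gamma_j=\tfrac13\,\mathbb E[-a_j].\tag{2.2}$$

*Finally, $(\sigma_j-\sigma_+)/s$ has uniformly exponential tails, and*

$$\mathbb E\,D_{j,j+2}^{-3}\le C,\qquad\mathbb E\,D_{jl}^{-4}\le C\,l^{-8/3}\quad(j+4\le l\le r).\tag{2.3}$$

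In particular, the GOE amplitude left open in [15] is $\gamma_1=\mathbb E[-a_1]/3\approx0.402$.

We next enlarge $X^p$ slightly. Let $1\le\ell\le N^\delta$. For $R,S\subset\{1,\dots,\ell\}$, let $X^{R,S}$ be obtained by adding the rows $m+h$, $h\in R$, and the columns $n+h$, $h\in S$. For $i\in\mathcal K:=\{k-1,k\}\setminus\{0\}$, define

$$\xi_h=\sum_{b\le n}x_{m+h,b}\,\big(v_i+\mathrm i\,v_{i+1}\big)_b,\qquad\eta_h=\sum_{a\le m}x_{a,n+h}\,\big(u_i+\mathrm i\,u_{i+1}\big)_a,$$

$$Z_i(R,S)=g_i+\frac1{2\sqrt m}\sum_{h\in R}\xi_h^2+\frac1{2\sqrt n}\sum_{h\in S}\eta_h^2 .$$

Here the signs of the singular vectors are any measurable function of $X^p$. For each $i$, the real and imaginary parts of the $\xi_h,\eta_h$ are independent standard Gaussians, independent of $X^p$.

A *loop* is a closed sequence of pairs $(R,S)$ in which each step adds or removes one row or one column. Its image under $Z_i$ defines a closed polygon $\Gamma_i\subset\mathbb C$. Appendix B turns holonomies into winding numbers.

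**Proposition 2.** *There is an event $\Omega_{p,\ell}$ of probability $1-O(N^{-3/4})$ on which $|Z_i-g_i|\le N^{-1/2+2\delta}$ for all $i\in\mathcal K$ and all $R,S$, and on which the following hold for every loop.*

*(a) If the polygons $\Gamma_i$, $i\in\mathcal K$, stay at distance at least $N^{-1/2-\delta}$ from $0$, then the holonomy is $(-1)^w$, where $w$ is the sum of their winding numbers around $0$.*

*(b) If $g_i\le N^{-1/2+3\delta}$ for some $i\in\mathcal K$, then the $i$-th gap of $X^{R,S}$ is $|Z_i(R,S)|+O(N^{-1/2-4\delta})$. The other polygon, if there is one, lies in $\{\operatorname{Re}z\ge N^{-1/2}\}$.*

The relevant events have probability of order $\ell N^{-2/3}$. Appendix C shows that their counts are nevertheless self-averaging.

**Proposition 3.** *Fix $i$ and $C_0$. Let $f_p=\psi_p(g_i^p\sqrt{N/\ell})$, where the $\psi_p$ are measurable and $0\le\psi_p(x)\le C_0e^{-x/C_0}$. The following hold uniformly in these functions and in $1\le\ell\le N^\delta$.*

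*(a) Uniformly in $n_0\le n\le N$, we have $\mathbb E\big|\sum_{m=m_0}^M(f_{m,n}-\mathbb Ef_{m,n})\big|=o(\ell N^{1/3})$.*

*(b) If each event $A_p$ is determined by $X^{p+(\ell,\ell)}$ and $\mathbb P(A_p\mid X^p)=f_p$, then $\mathbb E\big|\sum_{p\in\mathcal D}(\mathbf 1_{A_p}-\mathbb P(A_p))\big|=o(\ell N^{4/3})$.*

The last estimate, proved in Appendix D, holds at every distance.

**Proposition 4.** *For all $p,p'\in\mathcal D$,*

$$\mathbb E\big[(1-\langle v^p,v^{p'}\rangle^2)^2\big]\le C\,|p-p'|\,N^{-2/3}.$$

## 3 Limiting Behaviour of the Signs

Throughout this section, the entries are standard real Gaussians, $k$ is fixed and $\mathcal D$ is the grid of Section 1.

### 3.1 The Density of Defects

**Theorem 1.** *Uniformly in $(m,n)\in\mathcal D$,*

$$\mathbb P\big(\text{defect at }(m,n)\big)=\frac{4\,\mathbb E[-a_k]+o(1)}{3\pi^2\,(mn)^{1/6}(\sqrt m+\sqrt n)^{2/3}} .$$

*Moreover, in $L^1$,*

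$$\frac{\mathcal N_N}{N^{4/3}}\longrightarrow\frac{4\,\mathbb E[-a_k]}{3\pi^2}\int_{\beta/q}^{1/q}\!\int_\alpha^1\frac{dy\,dx}{(xy)^{1/6}(\sqrt x+\sqrt y)^{2/3}}>0 .$$

*Proof.* We treat two loops at once. The first is the unit square, for which we put $m^*=n$. The second, needed in Section 3.2, is the *two-row loop* $R=\emptyset,\{1\},\{1,2\},\{2\}$ with $S=\emptyset$, for which we put $m^*=m$.

In both cases $\Gamma_i$ is the boundary of $g_i+Q_i$. Here $Q_i$ is the parallelogram spanned by $\xi^2/(2\sqrt m)$ and $\xi'^2/(2\sqrt{m^*})$, with $\xi,\xi'$ independent complex Gaussians as above. It is independent of $X^p$ and its law is rotation invariant. Its mean area is

$$\frac1{4\sqrt{mm^*}}\cdot2\cdot2\cdot\frac2\pi=\frac2{\pi\sqrt{mm^*}} .$$

For any random planar set $Q$ with rotation invariant law, polar coordinates give

$$\int_0^\infty\mathbb P(-g\in Q)\,g\,dg=\frac{\mathbb E\operatorname{area}(Q)}{2\pi}.\tag{3.1}$$

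Let $A^i=\{-g_i\in Q_i\}$. Then $\mathbb P(A^i\mid X^p)=\psi_p(g_i\sqrt N)$ with $\psi_p(x)\le Ce^{-cx}$. By Proposition 1, dominated convergence and (3.1),

$$\mathbb P(A^i)=\frac1{s^2}\int_0^\infty\mathbb P(-g\in Q_i)\,\varphi_i(g/s)\,g\,dg=\frac{\gamma_i+o(1)}{\pi^2s^2\sqrt{mm^*}}.\tag{3.2}$$

The $N^{-1/2-\delta}$-neighbourhood of $\partial Q_i$ has mean area $O(N^{-1-\delta})$. By (3.1) and the bound $\varphi_i\le C$, it contains $-g_i$ with probability $O(N^{-2/3-\delta})$. On $\Omega_{p,\ell}$, Proposition 2(b) shows that at most one $A^i$ occurs. Proposition 2(a) therefore gives

$$\mathbb E\Big|\mathbf 1_{\{\text{holonomy}=-1\}}-\sum_{i\in\mathcal K}\mathbf 1_{A^i}\Big|=O(N^{-2/3-\delta}).\tag{3.3}$$

The first claim follows from (3.2), (3.3) and (2.2). The second follows from (3.3), Proposition 3(b) with $\ell=1$, and a Riemann sum. ∎

### 3.2 Rows First or Columns First

Choose a sign at $(m_0,n_0)$ and carry it to $(M,N)$, keeping each successive overlap positive. One route adds all the rows and then all the columns. The other adds the columns first.

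**Theorem 2.** *The two routes end with opposite signs with probability tending to $1/2$.*

*Proof.* The routes disagree exactly when the holonomy $\mathcal H$ of the boundary of $\mathcal D$ is $-1$. Let $m$ range over the values $m_0,m_0+2,\dots$ not exceeding $M-2$. Write $h_m(n)$ for the holonomy of the two-row loop at $(m,n)$.

Exchange rows $m+1$ and $m+2$ of the array. Right singular vectors do not depend on the order of the rows. So the only boundary vectors that change are those at $(m+1,n_0)$ and $(m+1,N)$, and $\mathcal H$ is multiplied by $h_m(n_0)h_m(N)$. Every $h_{m'}(n)$ is unchanged: the loop at $m$ is reversed, and the others keep their vectors.

On the event that $h_m(n_0)\ne h_m(N)$ for some $m$, perform the exchange at the first such $m$. This is a measure-preserving involution of that event, and it reverses $\mathcal H$. It remains to show that the event has probability tending to one.

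Fix $n\in\{n_0,N\}$. As $m$ varies, the variables $\mathbf 1_{A^i}-\mathbb P(A^i\mid X^{m,n})$ are martingale differences of variance $O(N^{-2/3})$. Their sum is $O(N^{1/6})$ in $L^2$. Together with Proposition 3(a), (3.2) and (3.3), this gives

$$\#\{m:h_m(n)=-1\}=\sum_m\frac{\gamma_{k-1}+\gamma_k}{\pi^2\,m\,s_{m,n}^2}+o(N^{1/3})\quad\text{in }L^1 .$$

The sum is of order $N^{1/3}$. Since $\alpha<1$, we have $s_{m,n_0}\ge(1+c)\,s_{m,N}$. The counts for $n=n_0$ and $n=N$ therefore differ with probability tending to one. ∎

### 3.3 The Minimal Number of Flips

We first describe a sign rule. For $p=(m_0,n_0)+(a,b)$ and $j\ge0$, put

$$[p]_j=(m_0,n_0)+2^j\big(\lfloor a/2^j\rfloor,\lfloor b/2^j\rfloor\big).$$

The *parent* of $p\ne(m_0,n_0)$ is $[p]_j$ for the smallest $j$ such that $[p]_j\ne p$. The *dyadic rule* gives each vector a non-negative overlap with the vector of its parent. The sign at $p$ then depends only on $X^p$.

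**Theorem 3.** *There are $c,C>0$ such that $\mathbb P(\mathcal F_N\ge cN^{4/3}\log N)\to1$, while the expected number of flips of the dyadic rule is at most $CN^{4/3}\log N$.*

*Proof of the upper bound.* For an edge $\{p,p'\}$, let $J$ be the smallest $j$ with $[p]_j=[p']_j$. At most $CN^22^{-J}$ edges have a given value of $J$. For $j<J$, consider the three pairs

$$([p]_j,[p']_j),\qquad([p]_j,[p]_{j+1}),\qquad([p']_j,[p']_{j+1}).$$

Each consists of sites at distance $O(2^j)$. By Proposition 4, with probability at least $1-C2^JN^{-2/3}$, the singular directions in all these pairs make angles smaller than $\pi/4$.

On this event, we claim that the signed vectors at $[p]_j$ and $[p']_j$ make an angle smaller than $\pi/4$ for every $j\le J$. This is clear for $j=J$. Suppose it holds for $j+1$. The site $[p]_{j+1}$ is either $[p]_j$ or its parent, and likewise for $p'$. By the triangle inequality, the angle at level $j$ is smaller than $3\pi/4$. It cannot lie in $[\pi/4,3\pi/4]$, which proves the claim.

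Taking $j=0$ shows that the edge is not a flip. The expected number of flips is thus at most

$$C\sum_{J\ge1}N^2\min(2^{-J},N^{-2/3})\le CN^{4/3}\log N.\qquad∎$$

*Proof of the lower bound.* Each scale will force order $N^{4/3}$ flips, located where the gap has a size specific to that scale.

Let $\ell\le N^\delta$, and take as loop the boundary of a square $p+\{0,\dots,\ell\}^2\subset\mathcal D$. Let $A_{p,\ell}$ be the event that $\sqrt{N/\ell}\,\Gamma_k$ lies in $\{1\le|z|\le3\}$ and has odd winding number. Its conditional probability given $X^p$ is $\psi_p(g_k\sqrt{N/\ell})$, with $\psi_p\le\mathbf 1_{[1,3]}$.

The two walks in $\sqrt{N/\ell}\,Z_k$ are independent, centred and isotropic, with variance of order one after $\ell$ steps. Parametrise them by $t\in[0,1]$. By Donsker's theorem and the full support of Wiener measure, there is $\ell_0$ such that, for $\ell\ge\ell_0$, they stay within $0.1$ of $(-2+2\mathrm i)t$ and $(-2-2\mathrm i)t$ with probability at least $c$. If also $|g_k\sqrt{N/\ell}-2|\le0.1$, the rescaled polygon follows the square with vertices $2,2\mathrm i,-2,-2\mathrm i$ to within $0.3$. Hence $\psi_p\ge c$ on $[1.9,2.1]$, and Proposition 1 gives

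$$\mathbb P(A_{p,\ell})\ge c\,\ell N^{-2/3}.\tag{3.4}$$

On $A_{p,\ell}\cap\Omega_{p,\ell}$, Proposition 2 shows that the loop has holonomy $-1$, so it contains a flip for every choice of signs. It also shows that every site $p'$ of the loop satisfies

$$\tfrac12\sqrt\ell<\sqrt N\,g_k^{p'}<4\sqrt\ell .$$

Restrict $\ell$ to the powers of $64$ in $[\ell_0,N^\delta]$. These ranges of gaps are then disjoint, so such loops of different sizes share no edge. An edge lies on the boundary of at most $2\ell$ squares of size $\ell$. Therefore

$$\mathcal F_N\ge\sum_\ell\frac1{2\ell}\sum_p\mathbf 1_{A_{p,\ell}\cap\Omega_{p,\ell}} .$$

Now use (3.4), Proposition 3(b) and $\sum_p\mathbb P(\Omega_{p,\ell}^c)=O(N^{5/4})$. Each term of the outer sum is a deterministic number at least $cN^{4/3}$, plus an error that is uniformly $o(N^{4/3})$ in $L^1$. There are order $\log N$ terms, and Markov's inequality concludes. ∎

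For comparison, take $k=1$ and the common convention that the first coordinate of $v^p$ is positive. Add a row with coordinates $y_j$ in the basis $(v_j)$. The new top vector is proportional to $(y_j/(\lambda_1'-\lambda_j))_j$, where $\lambda_1'\ge\lambda_1+y_1^2$. The angle $\theta$ between the two directions thus satisfies

$$\tan\theta\ge\frac{|y_1y_2|}{y_1^2+\lambda_1-\lambda_2},$$

and (E) gives $\mathbb E\theta\ge cN^{-1/3}$. By rotation invariance, the edge is a flip with probability $\mathbb E\theta/\pi$. This convention therefore makes at least $cN^{5/3}$ flips on average, polynomially more than the dyadic rule.

## Appendices

### A Gap Densities

#### A.1 Log-Concavity

We use three standard facts.

- Marginals of log-concave functions are log-concave [17].
- If $L$ is a log-concave random variable with $\mathbb P(|L|\le R)\ge3/4$, then $\mathbb P(|L|>xR)\le Ce^{-cx}$, with absolute constants [6].
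- If $L\ge0$ is log-concave, then $\mathbb EL^d\le d!\,(\mathbb EL)^d$ and $\mathbb P(L\le x\,\mathbb EL)\le x$ [3, Chapter 4].

On $\sigma_1>\dots>\sigma_r>0$, the singular values have density proportional to

$$\prod_{i<l}(\sigma_i-\sigma_l)(\sigma_i+\sigma_l)\prod_i\sigma_i^{|m-n|}e^{-\sigma_i^2/2}.\tag{A.1}$$

Every factor is log-concave. With (E), this gives the exponential tails in Proposition 1.

Use the coordinates $t=g_j/s$ and $y$, where $y$ consists of $(\sigma_j+\sigma_{j+1})/2$ and the other singular values. The density is $t\,w(t,y)$. If we drop the constraint $\sigma_j>\sigma_{j+1}$, keeping both between their neighbours, then $w$ extends to a log-concave function that is even in $t$. Hence

$$w(t,y)\ \text{ is non-increasing in }t\ge0,\tag{A.2}$$

and $\varphi_j(t)=\int w(t,y)\,dy$ is even, positive and log-concave.

Fix $j$. Monotonicity gives $\varphi_j(t)\le2/t^2$. By Helly's theorem and (E), $\varphi_j$ converges to a non-increasing function $\varphi^\infty$ at its continuity points in $(0,\infty)$, and $t\varphi^\infty(t)$ is the density of $a_j-a_{j+1}$. In particular, $\varphi^\infty$ is positive near $0$. The even concave functions $\log\varphi_j$ thus have finite limits on a dense subset of a neighbourhood of $0$. They therefore converge uniformly near $0$ to a continuous function. This proves that $\varphi_j(t_N)\to\gamma_j\in(0,\infty)$.

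#### A.2 Deriving the Identity

By transposition, assume $m\ge n$, and put $\nu=(m-n+1)/2$. The ordered $\lambda_i$ have density

$$\mathsf p\propto\prod_{i<l}(\lambda_i-\lambda_l)\prod_i\lambda_i^{\nu-1}e^{-\lambda_i/2}.$$

Let $j<n$. For $l\ne j$, put $\varrho_l=1/(\lambda_j-\lambda_l)$, and set $S=\sum\varrho_l$ and $T=S^2-\sum\varrho_l^2$. Consider the vector fields

$$F=\mathsf p\sum_{l\ne j}\varrho_l\,(\lambda_je_j-\lambda_le_l),\qquad\tilde F=\mathsf p\,\big(\lambda_jS+\lambda_j/2-\nu\big)\,e_j .$$

Differentiating gives

$$\frac{\partial_jF_j}{\mathsf p}=\lambda_jT+\Big(\nu-\frac{\lambda_j}2\Big)S,\qquad\frac{\partial_lF_l}{\mathsf p}=-\Big(\nu-\frac{\lambda_l}2\Big)\varrho_l-\sum_{l'\ne l,j}\frac{\lambda_l\varrho_l}{\lambda_l-\lambda_{l'}} .$$

Sum over $l$ and symmetrise, using $\lambda_l\varrho_l-\lambda_{l'}\varrho_{l'}=\lambda_j\varrho_l\varrho_{l'}(\lambda_l-\lambda_{l'})$. We obtain

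$$\frac{\operatorname{div}F}{\mathsf p}=\frac{\lambda_jT-(n-1)}2,\qquad\frac{\operatorname{div}\tilde F}{\mathsf p}=\lambda_jT+\nu-\frac{\lambda_j}4-\frac{\nu(\nu-1)}{\lambda_j}.$$

Both fields are smooth up to the walls $\lambda_i=\lambda_{i+1}$, and they vanish there unless $i\in\{j-1,j\}$. Parametrise such a wall by $(\lambda_l)_{l\ne i}$ and put

$$\omega_i=\int_{\lambda_i=\lambda_{i+1}}\lambda_i\,\frac{\mathsf p}{\lambda_i-\lambda_{i+1}},\qquad\omega_0=0 .$$

Near the wall, $\lambda_i-\lambda_{i+1}\sim2\sigma_ig_i$. So $\mathbb P(g_i\le x)\sim2\omega_ix^2$ as $x\to0$, which means $\omega_i=\varphi_i(0)/(4s^2)$.

For $i\in\{j-1,j\}$, the inward flux $\int(F_i-F_{i+1})$ through the wall is $2\omega_i$, and that of $\tilde F$ is $\omega_i$. The flux through $\{\lambda_n=\varepsilon\}$ is $O(\varepsilon^\nu)$ for $F$ and zero for $\tilde F$. Both divergences are integrable, since the factor $\lambda_j-\lambda_n$ of $\mathsf p$ absorbs $1/\lambda_j$.

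The term $\lambda_jT$ cancels in the divergence of $2F-\tilde F$. The divergence theorem gives

$$3(\omega_{j-1}+\omega_j)=n-1+\nu-\mathbb E\Big[\frac{\lambda_j}4+\frac{\nu(\nu-1)}{\lambda_j}\Big].$$

Multiplying by $4s^2$ yields (2.1).

#### A.3 Passing to the Limit

Let $h(\sigma)=2(m+n)-\sigma^2-(m-n)^2/\sigma^2$. The right-hand side of (2.1) is $s^2\,\mathbb E[h(\sigma_j)+\sigma_j^{-2}-2]$. We have $h(\sigma_+)=0$ and $h'(\sigma_+)=-s^{-3}$. Computing the remainder and using $|m-n|\le\sigma_+^2$,

$$0\le\frac{\sigma_+-\sigma}{s^3}-h(\sigma)\le(\sigma_+-\sigma)^2\Big(1+\frac{\sigma_+}\sigma\Big)^2.\tag{A.3}$$

By interlacing, $\sigma_j^{-2}$ is at most the trace of the inverse Gram matrix of the first $j$ columns. This trace is a sum of $j$ inverse $\chi^2_{m-j+1}$ variables. Hence $\mathbb E\sigma_j^{-2}\le2$ for $j\le r/2$, and $\mathbb E(\sigma_+/\sigma_j)^4\le C$ for fixed $j$.

Put $b_j=\mathbb E(\sigma_+-\sigma_j)/s$. For fixed $j$, (A.3), the Cauchy–Schwarz inequality and the exponential tails give

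$$3\big(\varphi_{j-1}(0)+\varphi_j(0)\big)=b_j+O(s^2),\qquad b_j\to\mathbb E[-a_j].$$

This proves (2.2).

#### A.4 Negative Moments

For every $j\le r/2$, (2.1) and (A.3) give $3\varphi_j(0)\le b_j$. Since $\mathbb P(g_j/s\le x)\le\varphi_j(0)x^2/2$,

$$b_{j+1}-b_j\ge\tfrac12\varphi_j(0)^{-1/2}\ge\tfrac12b_j^{-1/2},\qquad\text{so}\qquad b_{j+1}^{3/2}-b_j^{3/2}\ge\tfrac34 .$$

As $b_l$ is increasing, $b_l\ge c(l-1)^{2/3}$ for all $l\le r$. For fixed $j$, we also have $b_j\le C$ and $b_{j+1}-b_j\ge c$. Hence

$$\mathbb ED_{jl}\ge c\,l^{2/3}\qquad(j<l\le r).\tag{A.4}$$

Let $L_1,\dots,L_d$ be the variables $D_{il}$ for $d$ distinct pairs $i<l$, and let $A$ be their product. Dividing (A.1) by $A$ and normalising gives a log-concave law, with expectation $\mathbb E'$.

Under this law, the inequalities $L_a\ge\mathbb E'L_a/(2d)$ all hold with probability at least $1/2$. So $\mathbb E'A\ge c_d\prod_a\mathbb E'L_a$. By Hölder's inequality and the moment bound of A.1,

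$$\mathbb EL_a=\frac{\mathbb E'[AL_a]}{\mathbb E'A}\le C_d\,\mathbb E'L_a .$$

Consequently,

$$\mathbb E[1/A]=\frac1{\mathbb E'A}\le\frac{C_d}{\prod_a\mathbb EL_a}.$$

Apply this to the three pairs in $\{j,j+1,j+2\}$, and then to the four pairs $(j,l-3),\dots,(j,l)$. With (A.4), this proves (2.3). ∎

### B Reduction to Two Levels

#### B.1 The Good Event

Put $z_0=\sigma_k$, $\rho=sN^{-1/4}\asymp N^{-5/12}$ and $I=\{j:|\sigma_j-z_0|\le\rho\}$. By (2.3), the sum $\sum_{l\ge k+4}D_{kl}^{-2}$ is bounded in $L^2$. Proposition 1 therefore shows that, with probability $1-O(N^{-3/4})$,

$$|I|\le2,\qquad|z_0-\sigma_+|\le1,\qquad\sum_{l\ge k+4}D_{kl}^{-2}\le N^{1/2}.$$

We work on this event and on the event in (L).

Write the symmetrisation of $X^{p+(\ell,\ell)}$ as

$$H=\begin{pmatrix}H_0&B\\B^T&H_1\end{pmatrix},\qquad H_0=\begin{pmatrix}0&X^p\\(X^p)^T&0\end{pmatrix}.$$

The $2\ell$ columns of $B$ are independent standard Gaussian vectors. Those of the new rows lie in the summand $\mathbb R^n$ of $\mathbb R^m\oplus\mathbb R^n$, and those of the new columns lie in $\mathbb R^m$.

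Let $\Psi$ have columns $(u_j,v_j)/\sqrt2$ for $j\in I$. Let $G(z)$ be $(z-H_0)^{-1}$ on the orthogonal complement of these columns, and zero on their span. The bounds above give $\|G(z_0)\|_F\le C/\rho$, where $\|\cdot\|_F$ is the Frobenius norm.

Put $\zeta=z_0+\mathrm i\rho$. The trace norm of $G(z_0)-(\zeta-H_0)^{-1}$ is at most $\rho\|G(z_0)\|_F^2+2/\rho\le C/\rho$. The $\mathbb R^n$ block of $(\zeta-H_0)^{-1}$ is $\zeta(\zeta^2-X^TX)^{-1}$. By (L), the $\mathbb R^n$ block of $G(z_0)$ therefore has trace $\sqrt n+O(N^\delta/\rho)$. Likewise, its $\mathbb R^m$ block has trace $\sqrt m+O(N^\delta/\rho)$.

Given $X^p$, the tail bounds for Gaussian linear and quadratic forms give the following, with probability $1-O(N^{-1})$.

- Each entry of $B^TG(z_0)B$ is within $C\rho^{-1}\log^2N$ of its mean.
- Each column of $G(z_0)B$ has norm at most $C\rho^{-1}\log N$.
- The entries of $H_1$ and $B^T\Psi$, and all the $\xi_h,\eta_h$, have modulus at most $\log N$.

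These conditions complete the definition of $\Omega_{p,\ell}$. They imply that $|Z_i-g_i|\le N^{-1/2+2\delta}$ and that every side of $\Gamma_i$ has length at most $N^{-1/2+\delta}$.

#### B.2 The Effective Matrix

Let $z$ be real with $|z-z_0|\le\rho/2$. Then $\|G(z)B\|\le2\|G(z_0)B\|\le N^{5/12+\delta}$, and $G(z)-G(z_0)=(z_0-z)G(z)G(z_0)$. It follows that

$$K(z):=z-H_1-B^TG(z)B=K_0+O(N^{5/12+2\delta})$$

in operator norm. Here $K_0$ is diagonal, with entries $\sqrt m$ for the new rows and $\sqrt n$ for the new columns.

These bounds pass to submatrices, so from now on $H$ is the symmetrisation of any $X^{R,S}$. With $\Sigma=\operatorname{diag}(\sigma_j)_{j\in I}$, put

$$E(z)=\Sigma+\Psi^TBK(z)^{-1}B^T\Psi,\qquad E_0=\Sigma+\Psi^TBK_0^{-1}B^T\Psi .$$

Since $\|B^T\Psi\|\le N^\delta$, we have

$$\|E(z)-E_0\|\le CN^{-7/12+4\delta}\le\kappa:=N^{-1/2-4\delta}.$$

The matrix $K(z)$ is positive definite. Taking two Schur complements in $z-H$ and counting negative eigenvalues gives

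$$\#\{\text{eigenvalues of }H\text{ above }z\}=\min I-1+\#\{\text{eigenvalues of }E(z)\text{ above }z\}.$$

Label the eigenvalues of $E_0$ as $e_j$, $j\in I$, in decreasing order. Then $|e_j-\sigma_j|\le CN^{-1/2+2\delta}=o(\rho)$. Evaluating the count at $e_j\pm2\kappa$ gives

$$|\sigma_j(X^{R,S})-e_j|\le2\kappa\qquad\text{whenever }|\sigma_j-z_0|\le\rho/4.\tag{B.1}$$

In particular, this holds for $j=k$.

For $z=\sigma_k(X^{R,S})$, an eigenvector of $H$ has the form $(\Psi c+G(z)By,\;y)$, where $y=K(z)^{-1}B^T\Psi c$ and $E(z)c=zc$. Normalise $|c|=1$. Then $|y|+|G(z)By|\le CN^{-1/12+2\delta}\le N^{-3\delta}$. Hence

$$v_k(X^{R,S})=\pm\sum_{j\in I}c_jv_j+O(N^{-3\delta}),\qquad|(E_0-e_k)c|\le3\kappa.\tag{B.2}$$

#### B.3 Winding Numbers

If $i\in\mathcal K$ and $I\ne\{i,i+1\}$, then $g_i>\rho$. So $\Gamma_i$ lies in $\{\operatorname{Re}z\ge N^{-1/2}\}$ and does not wind around $0$. If $I=\{k\}$, then (B.2) gives holonomy $1$, as claimed.

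Suppose now that $I=\{i,i+1\}$. The definition of $E_0$ gives

$$(E_0)_{11}-(E_0)_{22}+2\mathrm i\,(E_0)_{12}=Z_i(R,S).$$

The gap of $E_0$ is thus $|Z_i|$, and (B.1) proves (b).

Identify $\mathbb R^2$ with $\mathbb C$. The eigenvectors of $E_0$ are $\pm\sqrt{Z_i/|Z_i|}$ and $\pm\mathrm i\sqrt{Z_i/|Z_i|}$. Under the hypothesis of (a), (B.2) puts $c$ within $O(N^{-3\delta})$ of an eigenvector for $e_k$.

Let $[Z,Z']$ be a side of $\Gamma_i$ at distance $d$ from $0$, and let $\theta<\pi$ be the angle it subtends there. Continuing the square root along the side gives the overlap $\cos(\theta/2)$. The angle bisector from $0$ has length at least $d$ and at most $\max(|Z|,|Z'|)\cos(\theta/2)$. Therefore

$$\cos(\theta/2)\ge\frac d{d+|Z-Z'|}\ge\tfrac12N^{-2\delta}.$$

This exceeds the errors in (B.2), so the true overlaps have the same signs as those of the eigenvectors of $E_0$. After a full circuit, the square root is multiplied by $-1$ to the power of the winding number. This proves (a). ∎

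### C Self-Averaging

Call a function of $X^p$ *spectral* if it depends only on the singular values. Write $f^{[d]}$ for the component of $f$ in the Wiener chaos of degree $d$. If $f$ is spectral, so is the polynomial $f^{[d]}$. For $P$ in the chaos of degree $d$, we use the identities

$$\mathbb E\langle\nabla f,\nabla P\rangle=d\,\mathbb E[fP],\qquad\mathbb E\|\nabla^2P\|_F^2=d(d-1)\,\mathbb EP^2 .$$

#### C.1 A Variance Bound

Fix $n$, and let $f_m\in L^2$ be a spectral function of $X^{m,n}$. We claim that

$$\operatorname{Var}\Big(\frac1N\sum_{m=m_0}^Mf_m\Big)\le C\max_m\sum_{d\ge1}\frac{\|f_m^{[d]}\|_2^2}{\min(d,N)}.\tag{C.1}$$

The proof is a matrix version of the canonical correlation computation for gamma variables [12].

Let $m<m'$. Consider the spectral functions of $X=X^{m',n}$ in the chaos of degree $d$. Let $\mathcal T$ be the operator that conditions on the first $m$ rows and then averages over left multiplication by $O(m')$. It is self-adjoint on this space, and $\langle f,\mathcal Tf\rangle=\|\mathbb E[f\mid X^{m,n}]\|_2^2$.

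Identify each element of the chaos with its homogeneous part of top degree. Conditioning then amounts to setting the last $m'-m$ rows to zero. The space is trivial for odd $d$. For even $d$, it is spanned by the zonal polynomials $C_\mu(XX^T)$, where $\mu$ is a partition of $d/2$. By [14, Section 7.2],

$$\int_{O(m')}C_\mu(AOBO^T)\,dO=\frac{C_\mu(A)\,C_\mu(B)}{C_\mu(I_{m'})},\qquad\frac{C_\mu(I_m)}{C_\mu(I_{m'})}=\prod_{(a,b)\in\mu}\frac{m-a+2b-1}{m'-a+2b-1}.$$

Taking $A$ to be a projection of rank $m$ shows that these products are the eigenvalues of $\mathcal T$.

The product vanishes if $\mu$ has more than $m$ rows. Otherwise all its factors lie in $[0,1]$. At least $\min(d/2,m')$ boxes have $b\le m'$, and their factors are at most $1-(m'-m)/(3m')$. Thus

$$\big|\mathbb E[f_m^{[d]}f_{m'}^{[d]}]\big|\le e^{-c(m'-m)\min(d,N)/N}\,\|f_m^{[d]}\|_2\,\|f_{m'}^{[d]}\|_2 .$$

Different chaoses are orthogonal, so summing over $m,m'$ and $d$ proves (C.1).

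#### C.2 Smooth Functions of a Gap

Let $t=g_i/s$ and $f=\Theta(t)$, where $\Theta$ is a fixed smooth function with compact support in $(0,\infty)$. We show that

$$\|f^{[d]}\|_2\longrightarrow0\qquad\text{for each fixed }d\ge1.\tag{C.2}$$

Let $P$ be a spectral polynomial of norm one in the chaos of degree $d$. Write $\partial_j=\partial/\partial\sigma_j$ and, for $j\ne i$,

$$Q_j=\frac{\partial_iP-\partial_jP}{\sigma_i-\sigma_j}.$$

Then $d\,\mathbb E[fP]=\mathbb E[t\,\Theta'(t)\,Q_{i+1}]$.

By second-order perturbation of a $2\times2$ matrix, $Q_j$ is the second derivative of $P$ in the direction $(u_iv_j^T+u_jv_i^T)/\sqrt2$. These directions are orthonormal, so $\mathbb E\sum_jQ_j^2\le d^2$.

Since $P$ is a polynomial in the power sums $\sum_l\sigma_l^{2a}$ with $2a\le d$, the numbers $Q_j$ are the values at $\sigma_j$ of a single random polynomial of degree less than $d$. By (E) and the Marchenko–Pastur law, the following holds with probability $1-o(1)$: $\sigma_1\le C\sqrt N$, and there are $d$ intervals at mutual distances at least $c\sqrt N$, each containing at least $cN$ singular values.

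In each interval, pick the index $j\ne i$ that minimises $|Q_j|$. Lagrange interpolation gives $Q_{i+1}^2\le CN^{-1}\sum_jQ_j^2$. On the complementary event, we use the Cauchy–Schwarz inequality. Hence $\mathbb E|Q_{i+1}|\to0$ uniformly in $P$, which proves (C.2).

#### C.3 Small Gaps

We now prove Proposition 3(a). Put $\epsilon=\ell N^{-2/3}$ and write $f_{m,n}=\epsilon F(t)$, omitting the dependence on $m$. Then $0\le F(t)\le C\epsilon^{-1}e^{-ct/\sqrt\epsilon}$. We must show that the centred average of the $F(t)$ over $m$ tends to zero in $L^1$.

Fix $\tau\in(0,1)$ and a smooth function $\Theta\ge0$ supported in $(\tau,2\tau)$, with $\int\Theta(t)\,t\,dt=1$. With $w$ as in A.1, put

$$\bar F=\Big(\int_0^\tau F(t')\,t'\,dt'\Big)\Theta,\qquad F_0=F\,\mathbf 1_{[0,\tau]}-\bar F,\qquad h=F_0(t)\,\frac{w(2\tau,y)}{w(t,y)} .$$

The function $F_0$ is supported in $[0,2\tau]$, where the last ratio lies in $[0,1]$ by (A.2). We split

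$$F=F\,\mathbf 1_{(\tau,\infty)}+\bar F+h+(F_0-h).$$

The first term tends to zero in $L^1$. The second is a bounded multiple of $\Theta(t)$, so its average has vanishing variance by (C.1) and (C.2).

For the third term, let $\chi(t)=\int_0^tF_0(t')\,t'\,dt'$. This function vanishes at $0$ and for $t\ge2\tau$, and $|\chi(t)|\le C\min(1,t^2/\epsilon)$. Hence $\mathbb E[\chi(t)^2/t^2]\le C\log N$. For a spectral polynomial $P$, we have $|\partial_tP|\le s|\nabla P|$. Integrating by parts in $t$ and using (A.2),

$$|\mathbb E[hP]|=\Big|\iint\chi(t)\,w(2\tau,y)\,\partial_tP\,dt\,dy\Big|\le s\,\mathbb E\Big[\frac{|\chi(t)|}t\,|\nabla P|\Big]\le Cs\sqrt{\log N}\,\|\nabla P\|_2 .$$

Take $P=\sum_{1\le d\le d_0}h^{[d]}/d$ and let $d_0\to\infty$. This gives

$$\sum_{d\ge1}\frac{\|h^{[d]}\|_2^2}d\le Cs^2\log N .$$

Also $\|h\|_2^2\le C/\epsilon\le CN^{2/3}$. By (C.1), the average of the $h$ has variance $O(N^{-1/3}\log N)$.

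The last term satisfies

$$\mathbb E|F_0-h|=\int_0^{2\tau}|F_0(t)|\,\big(\varphi_i(t)-\varphi_i(2\tau)\big)\,t\,dt\le C\big(\varphi_i(0)-\varphi_i(2\tau)\big),$$

where $C$ does not depend on $\tau$. Letting $N\to\infty$ and then $\tau\to0$ proves (a).

#### C.4 Counting Events

Let $\mathcal R_m$ and $\mathcal C_n$ be the $\sigma$-fields generated by the first $m$ rows and the first $n$ columns of the infinite array. Write

$$\mathbf 1_{A_p}-f_p=\big(\mathbf 1_{A_p}-\mathbb P(A_p\mid\mathcal R_m)\big)+\big(\mathbb P(A_p\mid\mathcal R_m)-f_p\big).$$

The first term is $\mathcal R_{m+\ell}$-measurable and centred given $\mathcal R_m$. By independence of the entries, the second is $\mathcal C_{n+\ell}$-measurable and centred given $\mathcal C_n$.

Each term is therefore orthogonal to all but $C\ell N$ terms of its own type, and each has second moment at most $\mathbb P(A_p)\le C\epsilon$. The sum over $p$ has $L^2$ norm at most $C(\ell N^3\epsilon)^{1/2}=C\ell N^{7/6}$. Summing (a) over $n$ completes the proof of (b). ∎

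### D Stability of the Singular Vectors

For unit vectors, $2(1-\langle v,v'\rangle^2)=\|vv^T-v'v'^T\|_F^2$. By the triangle inequality, it suffices to add either $\ell$ rows or $\ell$ columns. We may assume $\epsilon=\ell N^{-2/3}\le1$.

Suppose first that the rows of an $\ell\times n$ matrix $Y$ are added. For $i\in\mathcal K$, let $\Pi(Y)$ be the projection onto the first $i$ eigenvectors of $(X^p)^TX^p+Y^TY$. The matrix $v_kv_k^T$ is the projection for $i=k$ minus the one for $i=k-1$ (zero if $k=1$). So it is enough to prove

$$\mathbb E\|\Pi(Y)-\Pi(0)\|_F^4\le C\epsilon.\tag{D.1}$$

#### D.1 Symmetrisation

Condition on $X^p$ and work in an eigenbasis of $(X^p)^TX^p$. The law of $Y$ is invariant under sign changes of the coordinates, so $\bar\Pi=\mathbb E_Y\Pi(Y)$ is diagonal. Call its entries $\pi_j$.

Let $\Lambda(\lambda)$ be the expected sum of the $i$ largest eigenvalues of $\operatorname{diag}(\lambda)+Y^TY$. This is a symmetric function of $\lambda$. By Ky Fan's maximum principle,

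$$\Lambda(\lambda')\ge\Lambda(\lambda)+\sum_j\pi_j(\lambda_j'-\lambda_j).$$

Exchanging two coordinates of $\lambda$ gives $(\pi_j-\pi_l)(\lambda_j-\lambda_l)\ge0$. So $\pi_1,\dots,\pi_i$ are the $i$ largest entries, and $\Pi(0)$ is a projection of rank $i$ nearest to $\bar\Pi$. It follows that $\|\Pi(Y)-\Pi(0)\|_F\le2\|\Pi(Y)-\bar\Pi\|_F$.

If $Y'$ is an independent copy of $Y$, Jensen's inequality gives

$$\mathbb E\|\Pi(Y)-\Pi(0)\|_F^4\le16\,\mathbb E\|\Pi(Y)-\Pi(Y')\|_F^4.\tag{D.2}$$

#### D.2 Interpolation

Singular values and vectors now refer to the enlarged matrix. Put $t=g_i/s$, $\theta=\min(1,t/\sqrt\epsilon)$ and $\Phi(Y)=\theta\,\Pi(Y)$. The function $\Phi$ is locally Lipschitz, and

$$\mathbb E\|\Phi-\Pi\|_F^4\le C\,\mathbb P(t\le\sqrt\epsilon)\le C\epsilon.\tag{D.3}$$

We use the interpolation $Y\cos\phi+Y'\sin\phi$ of Maurey and Pisier [16]. At each $\phi$, its position and velocity have the law of $(Y,Y')$. Hence

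$$\mathbb E\|\Phi(Y)-\Phi(Y')\|_F^4\le(\pi/2)^4\,\mathbb E\|\dot\Phi\|_F^4,\tag{D.4}$$

where the dot is the derivative at $Y$ in the direction $Y'$.

Let $o_{jl}=\langle u_j,\dot Xv_l\rangle$, with the convention $\sigma_j=o_{jl}=0$ for $j>r$. Given the enlarged matrix, $o_{jl}$ is a centred Gaussian whose variance is the squared norm of the last $\ell$ coordinates of $u_j$. The direction of $u_j$ is uniform and independent of the singular values. Thus

$$\mathbb E[o_{jl}^4\mid\sigma]\le C(\ell/N)^2\le C\epsilon^2s^4 .$$

First-order perturbation theory gives $\dot\sigma_j=o_{jj}$ and

$$\|\dot\Pi\|_F^2=2\sum_{j\le i<l\le n}\Big(\frac{\sigma_jo_{jl}+\sigma_lo_{lj}}{\sigma_j^2-\sigma_l^2}\Big)^2\le4\sum_{j\le i<l\le n}\frac{o_{jl}^2+o_{lj}^2}{s^2D_{il}^2}.$$

The first formula yields $\mathbb E\dot\theta^4\le C\,\mathbb P(t\le\sqrt\epsilon)\le C\epsilon$.

In the second, we use $\theta^2\epsilon/D_{il}^2\le\min(1,\epsilon/t^2)$ for $l<i+4$, and (2.3) for larger $l$. The bound (2.3) extends to $r<l\le n$ by monotonicity. Since $t$ has density at most $Ct$, Minkowski's inequality gives

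$$\big(\mathbb E\|\theta\dot\Pi\|_F^4\big)^{1/2}\le C\big(\mathbb E\min(1,\epsilon^2/t^4)\big)^{1/2}+C\epsilon\sum_ll^{-4/3}\le C\sqrt\epsilon .$$

So $\mathbb E\|\dot\Phi\|_F^4\le C\epsilon$, and (D.2)–(D.4) prove (D.1).

#### D.3 Adding Columns

If $\ell$ columns are added, transposition gives the required bound for the left vectors. By the column version of (1.1) and the inequality $\sigma_k^p\le\sigma_k^{p'}$,

$$1-\langle v^p,v^{p'}\rangle^2\le1-\langle u^p,u^{p'}\rangle^2+2\big(1-\sigma_k^p/\sigma_k^{p'}\big).$$

The exponential tails in Proposition 1 give

$$\mathbb E\big(1-\sigma_k^p/\sigma_k^{p'}\big)^2\le C\big(\ell/N+N^{-2/3}\big)^2\le C\epsilon .$$

This completes the proof of Proposition 4. ∎

## References

[1] E. Attal, R. Allez. Eigenvector overlaps of random covariance matrices and their submatrices. arXiv:2501.08768.

[2] Z. Bao, G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev. Decorrelation transition in the Wigner minor process. arXiv:2503.06549.

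[3] R. E. Barlow, F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[4] M. V. Berry. Quantal phase factors accompanying adiabatic changes. *Proc. R. Soc. Lond. A* 392, 1984.

[5] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19, 2014.

[6] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.

[7] P. Breiding, K. Kozhasov, A. Lerario. Random spectrahedra. arXiv:1711.08253.

[8] J. Damask. A consistently oriented basis for eigenanalysis. arXiv:1912.12983.

[9] L. Dieci, A. Pugliese. Two-parameter SVD: coalescing singular values and periodicity. *SIAM J. Matrix Anal. Appl.* 31, 2009.

[10] A. Fisher, B. Caffo, B. Schwartz, V. Zipunnikov. Fast, exact bootstrap principal component analysis for $p>1$ million. arXiv:1405.0922.

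[11] T. Fukui, Y. Hatsugai, H. Suzuki. Chern numbers in discretized Brillouin zone. *J. Phys. Soc. Jpn.* 74, 2005.

[12] R. C. Griffiths. The canonical correlation coefficients of bivariate gamma distributions. *Ann. Math. Statist.* 40, 1969.

[13] G. Herzberg, H. C. Longuet-Higgins. Intersection of potential energy surfaces in polyatomic molecules. *Discuss. Faraday Soc.* 35, 1963.

[14] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[15] A. Perret, G. Schehr. The density of eigenvalues seen from the soft edge of random matrices in the Gaussian $\beta$-ensembles. arXiv:1506.00245.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, Springer, 1986.

[17] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[18] J. A. Ramírez, B. Rider, B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24, 2011.

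[19] A. Soshnikov. A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices. *J. Stat. Phys.* 108, 2002.

[20] G. Toulouse. Theory of the frustration effect in spin glasses: I. *Commun. Phys.* 2, 1977.

[21] M. Wilkinson, E. J. Austin. Densities of degeneracies and near-degeneracies. *Phys. Rev. A* 47, 1993.
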